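# A Short Fourier Proof of the Weight-Degree Tradeoff for Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Servedio, Tan and Thaler [11] that every degree-$d$ polynomial threshold function (PTF) for the $n$-variable decision list ODD-MAX-BIT has weight $2^{\Omega(\sqrt{n/d})}$.

The original proof passes to a univariate polynomial and applies a weight-sensitive Markov inequality, established by complex analysis. Our proof stays on the Boolean cube and uses only the orthogonality of parities and two textbook estimates for sums of random signs. It rests on one observation: the correlation of a known dual polynomial [4] with a parity of $d$ variables is bounded by a tail probability for $d$ coin flips. The argument covers all $1\le d\le n$, gives explicit constants, and treats the domains $\{0,1\}^n$ and $\{-1,1\}^n$ together.

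We also condense the nearly matching upper bound of [11] into a single formula.

## 1 Introduction

Whether decision lists can be learned attribute-efficiently in polynomial time is a question going back to Blum [2]. A standard approach runs the Winnow algorithm with conjunctions or parities of at most $d$ variables as its features [9]. The running time is then governed by $d$, and the mistake bound by the integer weight needed to sign-represent the list. The reach of this approach is therefore a question about weight versus degree. (Definitions appear in Section 2.)

**Prior Work on Weight-Degree Tradeoffs.** Beigel [1] showed that degree-$d$ PTFs for $\mathsf{ODD\text{-}MAX\text{-}BIT}_n$ need weight $2^{\Omega(n/d^2)}$. Constructions of Klivans and Servedio [9], sharpened by Podolskii and Proskurin [10], match this for $d$ up to roughly $n^{1/3}$. For larger degrees, Servedio, Tan and Thaler [11, Theorem 3] proved the stronger bound $2^{\Omega(\sqrt{n/d})}$, assuming $d=o(n/\log^2 n)$. Their proof symmetrizes the PTF and bounds the derivative of the resulting univariate polynomial. The derivative bound combines Cauchy's integral formula with a consequence of Hadamard's three circle theorem due to Borwein and Erdélyi [6].

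The core of that proof is a weight lower bound for approximating OR, which Bun and Thaler [7] made explicit and which has been revisited several times. Bogdanov and Williamson [5] extended it to arbitrary features depending on $d$ variables, and gave an elementary proof of a special case of the derivative bound. Huang and Viola [8] and Bogdanov, Mande, Thaler and Williamson [4] treated all symmetric functions.

The paper [4] is the closest to ours. Building on Bogdanov [3], it gives a very simple dual polynomial certifying the approximate *degree* of AND. Its *weight* bounds come from a separate and much longer argument, which uses symmetrization, Chebyshev expansions and estimates on a circle in the complex plane.

**Our Proof of the Lower Bound.** We show that the dual polynomial of [4] certifies the weight bound directly, by one application of Hoeffding's inequality. Combined with Beigel's block-by-block doubling, this proves the lower bound of [11] in full; see Section 3. No univariate polynomial appears, and we use neither Markov's inequality for polynomials nor any earlier lower bound on degree or weight. The hypothesis $d=o(n/\log^2 n)$ is not needed. The proof also covers generalized PTFs, an extension asked for in [11, Section 6].

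**Our Proof of the Upper Bound.** The main positive result of [11] shows that the exponent $\sqrt{n/d}$ is essentially correct for generalized PTFs. Section 4, which is independent of Section 3, gives a short proof. The ingredients there are those of [9, 11], arranged so that the separate inner and outer constructions and their error analysis become unnecessary.

## 2 Preliminaries: Decision lists, PTFs, parities, and random signs

A *decision list* of length $n$ consists of rules $(\ell_1,b_1),\dots,(\ell_n,b_n)$ and a default $b_{n+1}$, where the $\ell_i$ are literals and $b_i\in\{-1,1\}$. It outputs $b_i$ for the first satisfied literal $\ell_i$, and the default if there is none. The decision list $\mathsf{ODD\text{-}MAX\text{-}BIT}_n$ equals $1$ on $x\in\{0,1\}^n$ if the last $1$ of $x$ is in an odd position, and equals $-1$ otherwise.

**PTFs.** A *degree-$d$ PTF* for $f$, over $\{0,1\}^n$ or $\{-1,1\}^n$, is an integer polynomial $p$ of degree at most $d$ with $f(x)p(x)\ge1$ throughout the domain. Its *weight* is the sum of the absolute values of its coefficients. A *degree-$d$ generalized PTF* (GPTF) is defined in the same way, with $0/1$-valued conjunctions of at most $d$ literals in place of monomials. (If one allows $p(x)=0$ and fixes $\mathrm{sign}(0)=\pm1$, then $2p\pm1$ meets our definition and has at most three times the weight.)

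**Parities.** For bit strings $a,x$ of equal length let $\chi_a(x)=(-1)^{a\cdot x}$, and let $|a|$ be the number of ones in $a$. Call a real function on the cube *$(d,W)$-bounded* if it can be written as
$$\sum_{|a|\le d}c_a\chi_a\qquad\text{with}\qquad\sum_a|c_a|\le W .$$
Such a function never exceeds $W$ in absolute value. It stays $(d,W)$-bounded if we negate it or fix some of its variables.

All three kinds of threshold representation above, when of degree $d$ and weight $W$, are $(d,W)$-bounded. Indeed, a monomial in $\pm1$ variables is a parity up to sign. A conjunction, and in particular a monomial in $0/1$ variables, is a product of factors $(1\pm(-1)^{x_i})/2$, and hence an average of signed parities of its variables.

For $g:\{0,1\}^m\to\mathbb R$ let $\hat g(x)=\mathbb E_z[g(z)\chi_x(z)]$, where $z$ is always uniform. Substituting $g=\sum_x\hat g(x)\chi_x$ and using orthogonality gives
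$$\mathbb E_z[g(z)g(z\oplus a)]=\sum_x\hat g(x)^2\chi_a(x).\tag{1}$$
The case $a=0$ is Parseval's identity.

**Random Signs.** We need two standard estimates for sums of independent uniform $\pm1$ variables.

**Fact 1** *For even $m$, a sum of $m$ random signs takes any given value with probability at most $1/\sqrt m$.*

The largest such probability is $\prod_{j=1}^{m/2}\frac{2j-1}{2j}$, whose square is at most $\prod_{j=1}^{m/2}\frac{2j-1}{2j+1}=\frac1{m+1}$.

**Fact 2 (Hoeffding)** *If $X$ is a sum of at most $d$ random signs and $k>0$, then $\Pr[|X|\ge k]\le2e^{-k^2/(2d)}$.*

This follows from $\mathbb E[e^{\lambda X}]\le e^{d\lambda^2/2}$ with $\lambda=\pm k/d$.

## 3 ODD-MAX-BIT Needs Weight $2^{\Omega(\sqrt{n/d})}$ in Every Degree

This section proves the main theorem.

**Theorem 1** *Let $1\le d\le n$. Every degree-$d$ PTF for $\mathsf{ODD\text{-}MAX\text{-}BIT}_n$, over either $\{0,1\}^n$ or $\{-1,1\}^n$, has weight at least $\frac1{22}\cdot2^{\sqrt{n/d}/128}$. The same holds for every degree-$d$ GPTF.*

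**Proof Outline.** As in [1, 11], we fill in the input one block at a time and double $|p|$ with each block. On a suitable subcube of the next block, $\pm p$ is a function $q$ that is negative at the origin and positive elsewhere. We must show that $q$ is somewhere twice as large as $|q(0)|$.

To do so we sum $q$ against two nonnegative measures: the squared Fourier coefficients of a "majority with a gap" $u$, and those of $|u|$. The first measure vanishes at the origin, while the second has most of its mass there. Yet the two sums are nearly equal, because flipping $d$ given bits of a random string rarely carries it across the gap.

**The Doubling Lemma.**

**Lemma 1** *Let $k\ge1$ be an integer and $m=16k^2$. Suppose that $q:\{0,1\}^m\to\mathbb R$ is $(d,W)$-bounded, that $q(0)=-M\le0$, and that $0\le q(x)\le R$ for all $x\ne0$. Then*
$$R\ \ge\ 3M-22\,We^{-k^2/(2d)}.$$

**Proof:** Let $\sigma(z)=\sum_{i=1}^m(-1)^{z_i}$ and define
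$$u(z)=\begin{cases}\mathrm{sign}(\sigma(z))&\text{if }|\sigma(z)|\ge k,\\0&\text{otherwise,}\end{cases}\qquad\qquad v(z)=|u(z)|.$$
Write $q=\sum_{|a|\le d}c_a\chi_a$ with $\sum_a|c_a|\le W$. For $g\in\{u,v\}$, identity (1) gives
$$Q(g):=\sum_xq(x)\,\hat g(x)^2=\sum_{|a|\le d}c_a\,\mathbb E_z[g(z)g(z\oplus a)].\tag{2}$$

1. *$Q(u)$ is nonnegative.* By symmetry $\hat u(0)=\mathbb E[u]=0$, and $q\ge0$ away from the origin.

2. *$Q(v)$ is small.* Let $\alpha=\hat v(0)=\Pr[|\sigma|\ge k]$. The sum $\sigma$ is even and $(-k,k)$ contains at most $k$ even integers, so Fact 1 gives $\alpha\ge1-k/\sqrt m=3/4$. By Parseval, $\sum_{x\ne0}\hat v(x)^2=\alpha-\alpha^2\le3/16$. Hence
$$Q(v)\le\tfrac3{16}R-\tfrac9{16}M.$$

3. *$Q(u)$ and $Q(v)$ are close.* Fix $a$ with $|a|\le d$. The products $u(z)u(z\oplus a)$ and $v(z)v(z\oplus a)$ are equal unless the first is $-1$, in which case they differ by $2$. In that case
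$$2k\ \le\ |\sigma(z)-\sigma(z\oplus a)|\ =\ 2\,\Big|\sum_{i:\,a_i=1}(-1)^{z_i}\Big|,$$
an event of probability at most $2e^{-k^2/(2d)}$ by Fact 2. So the right side of (2) gives
$$|Q(u)-Q(v)|\le4We^{-k^2/(2d)}.$$

Together the three steps give $0\le\frac3{16}R-\frac9{16}M+4We^{-k^2/(2d)}$. Multiplying by $16/3$ proves the lemma. ■

**Discussion.** If $B$ is the indicator of the Hamming ball $\{\sigma\ge k\}$, then $\hat v(x)^2-\hat u(x)^2=4(-1)^{|x|}\hat B(x)^2$. Up to scaling, this is the dual polynomial of [4, Equation (1)], and the use of anti-concentration in Step 2 is also due to [3, 4]. The degree bound in [4] uses the fact that this function is orthogonal to parities of fewer than $k$ variables. In our terms, that is the case in which the event of Step 3 is impossible. What we add is that the event remains unlikely for much larger parities. This takes the place of the Markov-type inequality of [11].

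**Proof of Theorem 1.** Let $f=\mathsf{ODD\text{-}MAX\text{-}BIT}_n$ and let $p$ be the given representation, of weight $W$. By Section 2 we may regard $p$ as a $(d,W)$-bounded function on $\{0,1\}^n$ with $fp\ge1$. Put $k=\lceil(nd)^{1/4}\rceil$ and $m=16k^2$, so that $\sqrt{nd}\le k^2\le4\sqrt{nd}$. If $22We^{-k^2/(2d)}>1$, then $W>\frac1{22}e^{\sqrt{n/d}/2}$ and we are done. So assume $22We^{-k^2/(2d)}\le1$.

Let $t=\lfloor n/(2m)\rfloor$ and cut the first $2mt$ positions into $t$ consecutive blocks of length $2m$. We claim that for each $0\le i\le t$ there is an input $y$, zero outside the first $i$ blocks, with $|p(y)|\ge2^i$. For $i=0$ take $y=0$.

Given such a $y$ for some $i<t$, let $M=|p(y)|\ge1$. Select the $m$ odd positions of block $i+1$ if $f(y)=-1$, and the $m$ even positions if $f(y)=1$. For $x\in\{0,1\}^m$, let $y^x$ be $y$ with $x$ written in the selected positions. Then $f(y^x)=-f(y)$ whenever $x\ne0$. Consequently the $(d,W)$-bounded function $q(x)=-f(y)\,p(y^x)$ has $q(0)=-M$, and $q(x)=|p(y^x)|$ for $x\ne0$. Lemma 1 with $R=\max_{x\ne0}q(x)$ gives an $x$ with
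$$|p(y^x)|\ge3M-1\ge2M,$$
which proves the claim.

Taking $i=t$, we get $W\ge2^t\ge\frac12\cdot2^{\sqrt{n/d}/128}$. ■

## 4 A Nearly Matching GPTF in One Formula

We now reprove the positive result [11, Theorem 1].

**Theorem 2** *Let $n^{1/3}\le d\le n$ and $K=\sqrt{n/d}$. Every decision list $f$ of length $n$ has a degree-$d$ GPTF of weight $n\cdot2^{O(K\log^3(2K))}=\sqrt{nd}\cdot2^{\tilde O(\sqrt{n/d})}$.*

**Proof Outline.** We cut the list into short pieces and assign one term to each. The term of the first piece containing a satisfied literal will outweigh all the others. Nearby terms are suppressed by a Chebyshev polynomial evaluated on conjunctions, as in [11]. Distant terms are suppressed by geometrically decreasing multipliers, as in [9].

We use the following standard properties of the degree-$k$ Chebyshev polynomial $T_k$. Its coefficients are integers whose absolute values sum to at most $3^k$. It satisfies $|T_k|\le1$ on $[-1,1]$, and $T_k(1+\delta)\ge1+k^2\delta$ for $\delta\ge0$. Note also that a product of conjunctions is a conjunction or zero, so for combinations of conjunctions degree is subadditive and weight is submultiplicative under products.

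**Proof of Theorem 2.** The hypothesis says that $1\le K\le d$. Let $L=\lfloor d/K\rfloor\ge d/(2K)$. Cut the rules into $\lceil n/L\rceil$ consecutive pieces of at most $L$ rules each, and add a last piece consisting of the default, regarded as always satisfied. The number $N$ of pieces satisfies $2\le N\le4K^3$.

Let $y_i\in\{0,1\}$ indicate whether piece $i$ has a satisfied rule. Let $g_i$ be the output of its first satisfied rule, or $0$ if there is none. Then $y_N=1$, every other $y_i$ is $1$ minus a conjunction, and $g_i$ is a signed sum of one conjunction per rule. All of these conjunctions have at most $L$ literals.

Set $r=\lceil\log_2N\rceil$, $k=\lfloor(K-1)/r\rfloor$ and $h=k^2$. Define the integer polynomial
$$A(s)=\Big(h^k\,T_k\Big(\frac{h+1-s}{h}\Big)\Big)^r,$$
with $A=1$ if $k=0$. Then $A(0)>0$, and $|A(s)|\le A(0)/N$ for $1\le s\le h$, since $T_k(1+1/h)\ge2$ when $k\ge1$. Let $s_i=y_{i-1}+\dots+y_{i-h}$, where $y_j=0$ for $j\le0$. Our GPTF is
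$$P=\sum_{i=1}^NN^{\lfloor(N-i)/(h+1)\rfloor}\,g_i\,A(s_i).$$

*Correctness.* Fix an input $x$ and let $i$ be least with $y_i=1$. The terms before the $i$-th vanish. Since $s_i=0$, the $i$-th term equals $f(x)D$ for some $D>0$. Each later term $j$ has absolute value at most $D/N$. For $j\le i+h$ this holds because $1\le s_j\le h$. For $j>i+h$ it holds because the exponent of $N$ has dropped and $|A(s_j)|\le A(0)$. There are fewer than $N$ later terms, so the integer $f(x)P(x)$ is positive.

*Degree and weight.* The degree is at most $(kr+1)L\le KL\le d$. Since $h+1-s_i$ has weight at most $3h+1$, the weight of $A(s_i)$ is at most $(9h+3)^{kr}\le(12K^2)^K$. From $K/r<k+2$ we get $h+1\ge(k+2)^2/5\ge K^2/(5r^2)$, so every exponent of $N$ is at most $20Kr^2$. The $g_i$ have total weight at most $n+1$. Hence $P$ has weight at most
$$(n+1)\,N^{20Kr^2}(12K^2)^K=n\cdot2^{O(K\log^3(2K))}.$$
The second form of the bound follows from $n=K\sqrt{nd}$. ■

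## 5 Conclusion

The weight lower bound for decision lists comes down to two properties of coin flips. A sum of $m$ signs usually lies outside a gap of width $\sqrt m/2$, and flipping $d$ given signs carries it across that gap with probability only $e^{-\Omega(m/d)}$. Balancing the exponent $m/d$ against the number of blocks, which is of order $n/m$, gives $\sqrt{n/d}$. It would be interesting to know whether the weight bounds of [4, 8] for general symmetric functions have an equally direct proof.
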